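# Solving games using anchored multiplicative weights

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how many rounds of play it takes to solve an unknown zero-sum game. The game is a matrix $M$ with $n$ rows and $m$ columns. On each round we choose a mixed strategy for each player, and then see how every row and every column would have fared against the opposing strategy. The goal is to find an equilibrium to within $\epsilon$.

Freund and Schapire [6] answered this question for a learner who controls and observes only the rows. Their multiplicative weights algorithm needs $O(\epsilon^{-2}\ln n)$ rounds, and they proved a matching lower bound. They also noted that the algorithm can be run on either side of the game, and suggested the side with fewer strategies. If both sides can be used together, their results leave open

- how many rounds can be saved;
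- whether the factor $\ln n$ is still necessary; and
- how the answer depends on the larger side.

Nemirovski [14] reduced the dependence on the accuracy to $1/\epsilon$. Karmarkar, O'Carroll and Sidford [10] reduced it to $\epsilon^{-2/3}$, up to factors polynomial in $\ln n$, $\ln m$ and $\ln(1/\epsilon)$. This exponent is optimal [11, 19], but the lower bounds that show it do not grow with the size of the game. Wu and Fang [19] leave the joint dependence on $n$, $m$ and $\epsilon$ open. When a player has exponentially many strategies, the undetermined factors can be the main cost.

We determine this dependence for deterministic algorithms. For small $\epsilon$ and $\epsilon^{-3}\le n\le m$, the number of rounds that is necessary and sufficient is, up to absolute constants,

$$L(\epsilon)=\min\left\{\frac{\ln n}{\epsilon^2},\ \frac{(\ln n)^{1/3}(\ln m)^{2/3}}{\epsilon^{2/3}}\right\}. \tag{1}$$

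For square games this is $\epsilon^{-2/3}\ln n$. The one-sided algorithm of [6] remains optimal precisely when $\ln m$ is at least of order $\epsilon^{-2}\ln n$. The upper bound holds for games of all sizes, and comes from a new variant of multiplicative weights with a short analysis.

We also show that the restriction to deterministic algorithms cannot be removed. There are sizes for which deterministic algorithms need about $\epsilon^{-2}$ rounds, while a randomized algorithm needs only about $\epsilon^{-5/3}$.

Section 2 sets up the model. Section 3 presents the algorithm, and Section 4 relates it to earlier work. Section 5 proves the matching lower bound. Section 6 carries both bounds over to linear separation, and Section 7 treats randomization.

## 2 Solving games by queries

The entries of $M$ lie in $[0,1]$ and are the losses of the row player. Since $M$ can be replaced by $1-M^{\mathrm T}$, we assume $2\le n\le m$. For mixed strategies $P$ and $Q$ we write $M(P,Q)=P^{\mathrm T}MQ$, and we use $M(i,Q)$ and $M(P,j)$ when one strategy is pure. The value of the game is $v$.

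A *query* is a pair $(P,Q)$, and its answer is the pair of vectors $MQ$ and $M^{\mathrm T}P$. An algorithm knows $n$ and $m$, makes queries adaptively, and outputs a pair of strategies. We count only queries, and make no claims about running time. The algorithm *solves the game to accuracy* $\epsilon$ if its output satisfies

$$\mathrm{gap}(P,Q)\doteq\max_j M(P,j)-\min_i M(i,Q)\le\epsilon .$$

The gap is convex in $(P,Q)$, lies in $[0,1]$, and is at least $\max_jM(P,j)-v$.

Products, exponentials and inequalities of vectors are taken entry by entry, and $x\cdot y$ is the inner product. We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, and $x_+$ for the positive part.

The relative entropy $\mathrm{RE}(P'\|P)=\sum_iP'(i)\ln(P'(i)/P(i))$ is at least $\sum_i(\sqrt{P'(i)}-\sqrt{P(i)})^2$. This fact and Pinsker's inequality give

$$\sum_i\frac{(P'(i)-P(i))^2}{P'(i)+P(i)}\le2\,\mathrm{RE}(P'\|P),\qquad |P'-P|^2\le 2\,\mathrm{RE}(P'\|P). \tag{2}$$

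For positive weights $w$ on the rows and $z$ on the columns, we use the Euclidean matrix norm

$$\|R\|_{w,z}^2=\sum_{i,j}w(i)z(j)R(i,j)^2 .$$

Suppose that $R$ has entries in $[-1,1]$ and that $|w|,|z'|\le2$. Changing one weight vector at a time shows that

$$\|R\|_{w',z'}^2\le\|R\|_{w,z}^2+2|(w'-w)_+|+2|(z'-z)_+| . \tag{3}$$

## 3 The anchored algorithm

The algorithm, called aMW, keeps an estimate $N$ of the matrix and uses it to forecast the effect of a long multiplicative step. A poor forecast lets it improve $N$. The difficulty is that the error of $N$ must be measured with weights close to the current strategies, and this error grows back when the strategies move.

We therefore give each row an *active* weight $x(i)$, which determines play, and an *anchor* $w(i)$, which measures error. The anchor stays put, apart from a common rescaling, until the two weights differ by more than a factor of four. Both are then replaced by their geometric mean. This keeps their product and lowers their sum, and the saving pays for the change in the error of $N$.

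Call a pair of positive vectors $(x,w)$ *balanced* if $|x|+|w|=2$ and $w/4\le x\le4w$. In that case $|x|\ge2/5$. The algorithm maintains balanced pairs $(x,w)$ for the rows and $(y,z)$ for the columns. Initially all four vectors are uniform distributions and $N=0$. Put

$$\kappa=\frac{\ln n}{\ln m},\qquad c=\frac1{100},\qquad \eta_{\max}=\frac{5\ln m}{\epsilon}.$$

Each iteration has five steps.

1. Query the pair $P=x/|x|$, $Q=y/|y|$.

2. For $\eta\ge0$, let $(P',Q')$ be the saddle point, minimizing in $P'$ and maximizing in $Q'$, of
$$\eta\left[M(P',Q)+M(P,Q')+(P'-P)^{\mathrm T}N(Q'-Q)\right]+\tfrac1\kappa\mathrm{RE}(P'\|P)-\mathrm{RE}(Q'\|Q),$$
and let
$$G=\tfrac1\kappa\mathrm{RE}(P'\|P)+\mathrm{RE}(Q'\|Q).$$
Take $\eta=\eta_{\max}$ if this gives $\kappa\eta^2G\le c^2$. Otherwise take $\eta\in(0,\eta_{\max})$ with $\kappa\eta^2G=c^2$.

3. Query $(P',Q')$. Form the distributions $P^+\propto Pe^{-\kappa\eta MQ'}$ and $Q^+\propto Qe^{\eta M^{\mathrm T}P'}$. Put $x^+=|x|P^+$ and $y^+=|y|Q^+$.

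4. Say that row $i$ *slips* if $x^+(i)/w(i)\notin[1/4,4]$. Let $\tilde w(i)=\max\{w(i),x^+(i)\}$ if it slips, and $\tilde w(i)=w(i)$ otherwise. Define $\tilde z$ in the same way. Among the matrices with entries in $[0,1]$ that agree with the answers in steps 1 and 3, let $N^+$ be the closest to $N$ in $\|\cdot\|_{\tilde w,\tilde z}$. This is the next estimate.

5. For each row that slips, replace both $x^+(i)$ and $w(i)$ by $\sqrt{x^+(i)w(i)}$. Multiply the two vectors by a common factor so that their total is 2. The result is the next pair $(x,w)$. Treat the columns likewise.

The algorithm stops when the step sizes $\eta$ sum to at least $\eta_{\max}$. It outputs the average of the pairs $(P',Q')$, weighted by the step sizes.

Step 2 needs no new queries. Its saddle point is unique by strict convexity and concavity, and hence continuous in $\eta$ by compactness. So the required $\eta$ exists. The optimality conditions are

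$$P'\propto Pe^{-\kappa\eta[MQ+N(Q'-Q)]},\qquad Q'\propto Qe^{\eta[M^{\mathrm T}P+N^{\mathrm T}(P'-P)]}. \tag{4}$$

**Theorem 1** *For every game with $2\le n\le m$ and every $\epsilon>0$, algorithm* aMW *solves the game to accuracy $\epsilon$ using at most*

$$2+216\,(\ln n)^{1/3}(\ln m)^{2/3}\epsilon^{-2/3}$$

*queries.*

The proof is a potential argument. The first two lemmas describe steps 3 and 5, and the third accounts for a whole iteration.

**Lemma 2** *Let $P$ be a positive distribution, and let $P'\propto Pe^{-(\ell-r)}$ and $P^+\propto Pe^{-\ell}$, where $\|r\|_\infty\le1/3$. Then $P'\le2P^+$, and for every distribution $U$,*

$$U\cdot\ln(P/P^+)\le(U-P')\cdot\ell-\mathrm{RE}(P'\|P)+P'\cdot r^2 .$$

**Proof:** Since $P^+\propto P'e^{-r}$, we have $P'/P^+\le e^{2/3}<2$. The vectors $\ln(P/P^+)$ and $\ell$ differ by a constant, so

$$U\cdot\ln(P/P^+)=(U-P')\cdot\ell-\mathrm{RE}(P'\|P)+\mathrm{RE}(P'\|P^+).$$

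Finally,

$$\mathrm{RE}(P'\|P^+)=P'\cdot r+\ln(P'\cdot e^{-r})\le P'\cdot(e^{-r}-1+r)\le P'\cdot r^2 .\qquad\blacksquare$$

For a distribution $U$, define $\Lambda(U;x,w)=-U\cdot\ln(xw)$. This is nonnegative whenever $|x|+|w|=2$, because then $xw\le1$.

**Lemma 3** *Let $(\hat x,\hat w)$ be the result of step 5, and let*

$$d=\sum_{i\text{ slips}}\left(\sqrt{x^+(i)}-\sqrt{w(i)}\right)^2 .$$

*Then $(\hat x,\hat w)$ is balanced, and*

$$\Lambda(U;\hat x,\hat w)\le\Lambda(U;x^+,w)-d,\qquad|\tilde w-w|\le3d,\qquad|(\hat w-\tilde w)_+|\le d .$$

**Proof:** Balance is immediate. Taking geometric means preserves every product and lowers the total weight from $2$ to $2-d$. The common factor is therefore $s=2/(2-d)$, and $\Lambda$ falls by $2\ln s\ge d$.

We have $\tilde w(i)\ne w(i)$ only if $x^+(i)>4w(i)$. In that case $x^+(i)-w(i)\le3(\sqrt{x^+(i)}-\sqrt{w(i)})^2$, which gives the second inequality.

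Before rescaling, the new anchors are at most $\tilde w$. Rescaling adds total weight $(s-1)(2-d)=d$, which gives the third. ■

For a row strategy $U$ and a column strategy $V$, the potential is

$$\Phi=\tfrac1\kappa\Lambda(U;x,w)+\Lambda(V;y,z)+\tfrac18\|M-N\|_{w,z}^2 .$$

**Lemma 4** *In each iteration, $\Phi$ increases by at most $\eta\,[M(U,Q')-M(P',V)]-G$.*

**Proof:** Let $R=M-N$ and $D=N^+-N$, and write $\|D\|$ for $\|D\|_{\tilde w,\tilde z}$. Let $d$ and $d'$ be the quantities of Lemma 3 for the rows and the columns.

By Eq. (4), the two updates have the form in Lemma 2, with

$$\ell=\kappa\eta MQ',\quad r=\kappa\eta R(Q'-Q)\qquad\text{for the rows,}$$
$$\ell'=-\eta M^{\mathrm T}P',\quad r'=-\eta R^{\mathrm T}(P'-P)\qquad\text{for the columns.}$$

By Eq. (2), $|Q'-Q|\le\sqrt{2G}$ and $|P'-P|\le\sqrt{2\kappa G}$. Since $\kappa\eta^2G\le c^2$ and $\kappa\le1$, both $\|r\|_\infty$ and $\|r'\|_\infty$ are at most $\sqrt2\,c<1/3$. Also $x/x^+=P/P^+$, and likewise for the columns. Lemmas 2 and 3 therefore show that the first two terms of $\Phi$ increase by at most

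$$\eta\,[M(U,Q')-M(P',V)]-G+\tfrac1\kappa P'\cdot r^2+Q'\cdot r'^2-d-d' . \tag{5}$$

We next bound the forecast errors. Both $x$ and $x^+$ are at most $4\tilde w$, and $|x|\ge2/5$. Hence $P,P^+\le10\tilde w$ and $P'\le20\tilde w$. The same holds for the columns, so Eq. (2) gives

$$\sum_j\frac{(Q'(j)-Q(j))^2}{\tilde z(j)}\le60\,\mathrm{RE}(Q'\|Q).$$

Since $N^+$ agrees with both answers, $R(Q'-Q)=D(Q'-Q)$. The Cauchy–Schwarz inequality, applied in each row, now gives

$$P'\cdot r^2\le1200\,\kappa^2\eta^2\|D\|^2\,\mathrm{RE}(Q'\|Q).$$

In the same way, $Q'\cdot r'^2\le1200\,\eta^2\|D\|^2\,\mathrm{RE}(P'\|P)$. Thus

$$\tfrac1\kappa P'\cdot r^2+Q'\cdot r'^2\le1200\,\kappa\eta^2G\,\|D\|^2\le\tfrac18\|D\|^2 . \tag{6}$$

It remains to treat the last term of $\Phi$. All weight vectors involved have total at most 2. We have

$$\begin{aligned}
\|M-N^+\|_{\hat w,\hat z}^2&\le\|M-N^+\|_{\tilde w,\tilde z}^2+2(d+d')\\
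&\le\|M-N\|_{\tilde w,\tilde z}^2-\|D\|^2+2(d+d')\\
&\le\|M-N\|_{w,z}^2-\|D\|^2+8(d+d').
\end{aligned} \tag{7}$$

The first and third lines use Eq. (3) and Lemma 3. The second holds because $N^+$ is the projection of $N$ onto a convex set that contains $M$.

When Eqs. (5) and (6) are combined with one eighth of Eq. (7), the terms in $D$, $d$ and $d'$ cancel. ■

**Proof of Theorem 1:** The potential is never negative, and its initial value is at most $4\ln m+1/8\le5\ln m$. Summing Lemma 4 over the first $T$ iterations gives, for all $U$ and $V$,

$$\sum_{t=1}^T\eta_t\,[M(P'_t,V)-M(U,Q'_t)]+\sum_{t=1}^TG_t\le5\ln m . \tag{8}$$

Maximizing over $U$ and $V$ shows that the output has gap at most $5\ln m/\sum_t\eta_t\le\epsilon$.

Now let $U$ and $V$ be optimal strategies. Every bracket in Eq. (8) is then nonnegative, so $\sum_tG_t\le5\ln m$. Suppose that the algorithm has not stopped after $T$ iterations. Then $\sum_t\eta_t<\eta_{\max}$, and $G_t=c^2/(\kappa\eta_t^2)$ for each $t\le T$. Hence $\sum_t\eta_t^{-2}\le5\ln n/c^2$. By Hölder's inequality,

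$$T\le\Big(\sum_t\eta_t\Big)^{2/3}\Big(\sum_t\eta_t^{-2}\Big)^{1/3}\le108\,(\ln n)^{1/3}(\ln m)^{2/3}\epsilon^{-2/3}.$$

Each iteration makes two queries. ■

**Corollary 5** *For $0<\epsilon\le1$, every game can be solved deterministically to accuracy $\epsilon$ with $O(L(\epsilon))$ queries.*

**Proof:** Theorem 1 gives the second term of Eq. (1). For the first, it is shown in [6, Sections 5 and 6.1] that $T$ rounds of multiplicative weights against best responses yield average strategies with gap at most $\sqrt{2\ln n/T}+(\ln n)/T$. Each such round takes one query to find the best response and one to read it. ■

### 3.1 Convergence of the strategies played

Corollary 5 concerns only the output. Two players who pool their observations can obtain a similar guarantee for the strategies they actually use. This is a two-sided counterpart of [6, Corollary 9].

**Corollary 6** *There is a deterministic rule for choosing an infinite sequence of queries $(P_t,Q_t)$ such that, in every game and for every $\epsilon\in(0,1]$, at most $O(L(\epsilon))$ of them have gap above $\epsilon$. Moreover,*

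$$\sum_{t=1}^\infty\mathrm{gap}(P_t,Q_t)=O\left(\sqrt{\ln n\,\ln m}\right).$$

**Proof:** Stage $k=1,2,\dots$ begins with a base pair whose gap is at most $2^{1-k}$. Any pair will do for $k=1$. Query the base pair, and then simulate the algorithm of Corollary 5 with accuracy $2^{-k}$. When it asks for a pair, query the mixture that gives this pair weight $2^{-k}$ and the base pair the remaining weight. The desired answer is recovered by linearity. The output of the simulation is the next base pair.

Stage $k$ has $O(L(2^{-k}))$ queries, each with gap at most $3\cdot2^{-k}$ by convexity. The first claim follows because $L(\epsilon/2)/L(\epsilon)$ lies between $2^{2/3}$ and $4$.

For the second, split the sum $\sum_k2^{-k}L(2^{-k})$ at $2^k=\sqrt{\ln m/\ln n}$. Both parts are geometric series whose largest term is at most $\sqrt{\ln n\ln m}$. ■

## 4 Relation to earlier work

Correcting a multiplicative update with a forecast is the idea behind mirror prox [14] and optimistic learning [16], and Lemma 2 is a standard inequality from that literature. Tying the step size to the distance moved is due to Monteiro and Svaiter [13]. Step 4 is a least-change update in the tradition of Broyden [3]. Jiang, Jin and Mokhtari [8] combined learned matrix estimates with extragradient steps.

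The closest work is that of Karmarkar, O'Carroll and Sidford [9, 10]. They introduced, for games, the method of learning a model of the matrix and charging failed forecasts to its error in a locally weighted Frobenius norm. We take this idea from them. In [10] it runs inside a multi-point proximal outer loop, and the resulting bound carries polylogarithmic factors. The new ingredient here is the anchor. Lemma 3 pays for every change of norm directly out of the relative entropy potential, which permits a single loop and loses only constants.

Hadiji, Sachs, van Erven and Koolen [7] proved lower bounds for this query model at very high accuracy. Kornowski and Shamir [11] obtained the order $\epsilon^{-2/3}$, up to logarithmic factors, for deterministic algorithms, and Wu and Fang [19] did so for randomized ones. Like [11], we use a resisting oracle in the sense of Nemirovski and Yudin [15], which hides a chain of differences of vectors orthogonal to past queries. To obtain the dependence on $n$ and $m$, we choose these vectors by the vertex argument of Beck and Fiala [1], and let the set of undistinguished columns shrink geometrically.

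A related line of work studies the regret of two learning players [4, 16]. Tsuchiya [17] proved a regret bound of order $\sqrt{\ln n\ln m}$, and in [18] proves lower bounds on regret for deterministic dynamics with the feedback used here. The total gap in Corollary 6 is at least the sum of the two regrets, since it compares each player with a different best response on each round.

Section 7 uses the iterative Hessian sketch of Pilanci and Wainwright [5], together with the familiar device of rounding to a randomly shifted grid.

## 5 Optimality of the number of queries

We now show that Corollary 5 cannot be improved by more than a constant factor.

**Theorem 7** *Let $T\ge1$, $n>16T$ and $m>3T^2$, and put*

$$a=\min\left\{1,\frac1T\ln\frac n{16T}\right\},\qquad b=\min\left\{1,\frac1T\ln\frac m{3T^2}\right\}.$$

*For every deterministic algorithm there are an $n\times m$ game $M$ and a column $j^*$ such that:*

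1. *the value of $M$ is at most $\frac12-\frac1{12}b\sqrt a$; and*
2. *each of the first $T$ queries $(P_t,Q_t)$ has $M(P_t,j^*)=\frac12$.*

The matrix is assembled from two sequences of vectors, chosen as the queries arrive.

**Lemma 8** *Let $h_0=\mathbf 1\in\mathbb R^m$ and $h_{T+1}=0$. One can choose each $h_t$, for $1\le t\le T$, from $Q_1,\dots,Q_t$ and orthogonal to them, so that*

$$\sum_{t=1}^{T+1}|h_{t-1}(j)-h_t(j)|\le3/b\quad\text{for every }j,$$

*and some column $j^*$ has $h_0(j^*)=\dots=h_T(j^*)=1$.*

**Proof:** Let $S_0$ be the set of all columns. Given $S_{t-1}$, consider the vectors that vanish outside $S_{t-1}$, have entries in $[-1/b,1]$, and are orthogonal to $\mathbf 1,Q_1,\dots,Q_t$. They form a polytope containing $0$. Let $h_t$ be a vertex, and let $S_t=\{j:h_t(j)=1\}$.

At a vertex, at most $t+1$ coordinates in $S_{t-1}$ lie strictly between their bounds. Since the entries sum to zero, at most a fraction $b/(1+b)$ of those in $S_{t-1}$ equal $-1/b$. Therefore $|S_t|\ge|S_{t-1}|/(1+b)-(t+1)$, and

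$$|S_T|\ge me^{-bT}-T(T+1)\ge3T^2-T(T+1)>0 .$$

Any $j^*\in S_T$ will do.

For each $j$, the sequence $h_t(j)$ consists of ones, then at most one other value in $[-1/b,1]$, then zeros. Its total variation is at most $1+2/b\le3/b$. ■

**Lemma 9** *One can choose each $\xi_t\in[-1,1]^n$, for $1\le t\le T+1$, from $P_1,\dots,P_{\min(t,T)}$ and orthogonal to them, so that some distribution $\pi$ has $\pi\cdot\xi_t=\sqrt a/2$ for every $t$.*

**Proof:** We construct distributions $\pi_t$, starting from the uniform distribution $\pi_0$, such that

$$\pi_t\cdot\xi_s=\sqrt a/2\quad(s\le t),\qquad\|\pi_t\|^2\le(1+a)^t/n .$$

Write $p=\pi_{t-1}$, so that $\|p\|^2\le e^{aT}/n\le1/(16T)$. Consider the vectors in $[-1,1]^n$ that are orthogonal to the required queries, to $p$ and $p^2$, and to $p\,\xi_s$ for all $s<t$. Let $\xi_t$ be a vertex of this polytope.

There are at most $2T+2\le4T$ equations, so at most $4T$ entries of $\xi_t$ differ from $\pm1$. By Cauchy–Schwarz, these entries have total $p$-weight at most $1/2$. Hence $\sigma=p\cdot\xi_t^2\ge1/2$.

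Put $\theta=\sqrt a/(2\sigma)\le\sqrt a\le1$ and $\pi_t=p\,(1+\theta\xi_t)$. Orthogonality to $p$ shows that $\pi_t$ is a distribution and that $\pi_t\cdot\xi_t=\theta\sigma=\sqrt a/2$. Orthogonality to $p\,\xi_s$ preserves the earlier inner products. Orthogonality to $p^2$ gives $\|\pi_t\|^2\le(1+a)\|p\|^2$. Take $\pi=\pi_{T+1}$. ■

**Proof of Theorem 7:** Define

$$A=\sum_{s=1}^{T+1}\xi_s(h_{s-1}-h_s)^{\mathrm T},\qquad M=\frac12-\frac b6A .$$

By Lemma 8, the entries of $M$ lie in $[0,1]$.

For $s>t$, the vector $\xi_s$ is orthogonal to $P_t$, and $h_{s-1}-h_s$ is orthogonal to $Q_t$. So the answer to query $t$ depends only on the first $t$ terms of $A$. We can therefore choose $\xi_t$ and $h_t$ on receiving that query, and answer it before choosing the later terms. Being deterministic, the algorithm makes the same queries when run on the finished matrix.

The sum defining $\pi^{\mathrm T}A$ telescopes to $(\sqrt a/2)h_0^{\mathrm T}$. Thus $M(\pi,j)=\frac12-\frac1{12}b\sqrt a$ for every $j$, which proves property 1. Column $j^*$ of $A$ is $\xi_{T+1}$, which is orthogonal to every $P_t$. This proves property 2. ■

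**Corollary 10** *There is an absolute constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $\epsilon^{-3}\le n\le m$, the number of queries needed to solve every $n\times m$ game deterministically to accuracy $\epsilon$ is $\Theta(L(\epsilon))$.*

**Proof:** The upper bound is Corollary 5. Let $T=\lfloor L(\epsilon)/2500\rfloor$, which is positive for small $\epsilon_0$. Suppose that an algorithm makes fewer than $T$ queries, and regard its output as one more query.

We have $T\le n^{2/3}\ln n$ and $T\le m^{2/9}\ln m$. So for small $\epsilon_0$,

$$\ln\frac n{16T}\ge\frac14\ln n,\qquad\ln\frac m{3T^2}\ge\frac12\ln m .$$

By Theorem 7, there is a game on which the output has gap at least

$$\frac1{48}\min\left\{1,\ \sqrt{\frac{\ln n}T},\ \frac{\sqrt{\ln n}\,\ln m}{T^{3/2}}\right\}\ge\frac{50}{48}\,\epsilon>\epsilon .\qquad\blacksquare$$

The bound on the total gap in Corollary 6 is also tight when $n$ is large and $n\ge(\ln m)^2$. With $T=\lceil\ln m\rceil$, Theorem 7 forces a gap of order $\sqrt{\ln n/\ln m}$ on each of $T$ rounds.

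## 6 Application to linear separation

Now let the columns $M_j$ be points in the unit ball of $\mathbb R^n$, and let $P$ range over that ball. We no longer assume $n\le m$. Queries are answered as before, and the gap is $\max_jP\cdot M_j+\|MQ\|$. Solving this game finds a separating direction whose margin is within $\epsilon$ of the best possible. This is the other problem studied in [10, 11].

**Theorem 11** *For sufficiently small $\epsilon$, $n\ge\epsilon^{-2}$ and $m\ge\epsilon^{-3}$, the number of queries needed to solve this game deterministically to accuracy $\epsilon$ is*

$$\Theta\left(\min\left\{\epsilon^{-2},\ (\ln m)^{2/3}\epsilon^{-2/3}\right\}\right).$$

**Proof:** Let $\Pi$ denote projection onto the ball, and let $P'=\Pi(P-\ell+r)$ and $P^+=\Pi(P-\ell)$. For $U$ in the ball, the optimality conditions for the two projections give

$$\tfrac12\|U-P^+\|^2-\tfrac12\|U-P\|^2\le(U-P^+)\cdot\ell-\tfrac12\|P^+-P\|^2,$$
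$$\tfrac12\|P^+-P'\|^2-\tfrac12\|P^+-P\|^2\le(P^+-P')\cdot(\ell-r)-\tfrac12\|P'-P\|^2 .$$

Add these and use $(P'-P^+)\cdot r\le\frac12\|P'-P^+\|^2+\frac12\|r\|^2$. This gives a substitute for Lemma 2:

$$\tfrac12\|U-P^+\|^2-\tfrac12\|U-P\|^2\le(U-P')\cdot\ell-\tfrac12\|P'-P\|^2+\tfrac12\|r\|^2 . \tag{9}$$

Start from $P=0$ and repeatedly take $\ell=r=\epsilon M_j$, where $j$ is a best response to $P$. Summing Eq. (9) shows that the average strategies have gap at most $\epsilon$ after $\lceil\epsilon^{-2}\rceil$ steps.

For the other upper bound, modify aMW as follows. Set $\kappa=1/(2\ln m)$, drop the row weights, and start from $P=0$. In step 2 replace $\mathrm{RE}(P'\|P)$ by $\frac12\|P'-P\|^2$. The next row strategy is $P^+=\Pi(P-\kappa\eta MQ')$. In step 4 use matrices with columns in the ball and the norm $\|R\|_{\tilde z}^2=\sum_j\tilde z(j)\|R_j\|^2$. The potential is

$$\Phi=\tfrac1{2\kappa}\|U-P\|^2+\Lambda(V;y,z)+\tfrac1{16}\|M-N\|_z^2 .$$

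In the proof of Lemma 4, we now have $\|r'\|_\infty\le2\sqrt2\,c<1/3$. Eq. (6) becomes

$$\tfrac1{2\kappa}\|r\|^2+Q'\cdot r'^2\le\eta^2\|D\|^2\left(30\kappa\,\mathrm{RE}(Q'\|Q)+20\|P'-P\|^2\right)\le40c^2\|D\|^2 .$$

The columns of $M-N$ and $M-N^+$ have squared norm at most 4. So by Lemma 3 and the projection inequality, $\|M-N\|_z^2$ increases by at most $16d'-\|D\|^2$. Thus Lemma 4 still holds. The initial potential is at most $5\ln m$, so Eq. (8) holds too. It gives $\sum_t\eta_t^{-2}\le5/(2c^2)$ for the iterations before the last, and Hölder's inequality bounds their number by $86(\ln m/\epsilon)^{2/3}$.

For the lower bound, let $T$ be the integer part of one hundredth of the minimum in the theorem. Build $A$ as in Theorem 7, but take $\xi_1,\dots,\xi_{T+1}$ orthonormal, each orthogonal to the row queries made so far. This is possible because $n\ge2T+1$. By Lemma 8, the matrix $M=-bA/3$ has its columns in the ball.

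The unit vector $\sum_s\xi_s/\sqrt{T+1}$ has loss $-b/(3\sqrt{T+1})$ against every column, while every $P_t$ has loss $0$ against $j^*$. As in Corollary 10, $b\ge\frac12\min\{1,(\ln m)/T\}$. An algorithm with fewer than $T$ queries therefore has gap at least $10\epsilon/(6\sqrt2)>\epsilon$. ■

## 7 The effect of randomization

We return to games with entries in $[0,1]$ and $n\le m$. For games whose size is a suitable polynomial in $1/\epsilon$, randomization saves at most logarithmic factors [19]. For larger games it can save a power of $\epsilon$.

**Theorem 12** *For $1/n\le\epsilon\le1$, there is a randomized algorithm that solves any game to accuracy $\epsilon$, with probability at least $4/5$, using $O\big((\ln n)^{5/3}(\ln m)^{1/3}/\epsilon\big)$ queries.*

For example, take $n=\lceil\epsilon^{-3}\rceil$ and $m=\lceil\exp(\epsilon^{-2}\ln n)\rceil$. Deterministic algorithms need $\Theta(\epsilon^{-2}\ln(1/\epsilon))$ queries by Corollary 10, whereas $O(\epsilon^{-5/3}\ln^2(1/\epsilon))$ random queries suffice. We have not determined the optimal randomized rate.

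The reason for the saving is that one random sketch of the matrix remains useful however far the column strategy moves.

**Lemma 13** *Let $B$ be an $n\times m$ matrix with columns of norm at most $\beta$, and let $Q^\circ$ be a positive distribution. Define*

$$\rho(Q)^2=\|B(Q-Q^\circ)\|^2+\mathrm{RE}(Q\|Q^\circ).$$

*Let $C=\Gamma B/\sqrt k$, where $\Gamma$ is a $k\times n$ standard Gaussian matrix and $k\ge c_0(\beta^2+\ln(2/\delta))$ for an absolute constant $c_0$. With probability at least $1-\delta$, all distributions $Q_1,Q_2$ satisfy*

$$\left|(Q_1-Q^\circ)^{\mathrm T}(C^{\mathrm T}C-B^{\mathrm T}B)(Q_2-Q^\circ)\right|\le\tfrac15\rho(Q_1)\rho(Q_2).$$

The proof is in the appendix.

**Proof of Theorem 12:** Let $\kappa=\ln n/\ln m$. The claimed bound is $O(\kappa^{-1/3}\ln^2n/\epsilon)$. If $\kappa<n^{-3}$, we can afford to read all $n$ rows. Otherwise put

$$\alpha=\frac{\kappa^{1/3}}{12},\qquad\eta=\frac\alpha\kappa,\qquad S=\left\lceil\frac{4\ln n}{\alpha\epsilon}\right\rceil,\qquad\gamma=\frac\epsilon{4(1+\alpha\eta)} .$$

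These numbers and their reciprocals are at most polynomial in $n$. We first define an ideal run of $S$ steps, and then show how to reproduce it.

*The ideal run.* Start from uniform $P$ and $Q$. In each step, let $P[Q']\propto Pe^{-\alpha MQ'}$ and

$$\phi(Q')=\tfrac1\kappa\ln\left(P\cdot e^{-\alpha MQ'}\right),$$

so that $\nabla\phi(Q')=-\eta M^{\mathrm T}P[Q']$. Let $Q^\circ$ minimize $\phi(Q')+\mathrm{RE}(Q'\|Q)$. Then $Q^\circ\propto Qe^{\eta M^{\mathrm T}P[Q^\circ]}$. Round the entries of $MQ^\circ$ down to a grid of spacing $\gamma$ with a fresh uniformly random shift, and call the result $\ell$. The next pair is

$$P^+\propto Pe^{-\alpha\ell},\qquad Q^+\propto Qe^{\eta M^{\mathrm T}P^+}.$$

Changing the exponent of such an update by $\tau$ in the maximum norm changes the distribution by at most $\tau$ in $\ell_1$. Hence $|Q^+-Q^\circ|\le\alpha\eta\gamma$, and $\|MQ^+-\ell\|_\infty\le\epsilon/4$. Apply Lemma 2 with $r=0$ to each player and sum over the steps. The average of the pairs $(P^+,Q^+)$ then has gap at most

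$$\frac{\ln n}{\alpha S}+\frac{\ln m}{\eta S}+\frac\epsilon2\le\epsilon .$$

*The sketches.* Divide the steps into epochs of length $\lfloor\kappa^{-1/3}\rfloor$. For an epoch that starts at the row strategy $P_0$, define

$$B(i,j)=\sqrt{\alpha\eta P_0(i)}\,\big(M(i,j)-M(P_0,j)\big).$$

Its columns have squared norm at most $\alpha\eta\le\kappa^{-1/3}$.

The Hessian of $\phi$ at $Q'$ is the quadratic form $u\mapsto\alpha\eta\,\mathrm{Var}_{P[Q']}(Mu)$, while $\|Bu\|^2=\alpha\eta\,\mathrm{Var}_{P_0}(Mu)$. Throughout the epoch, $P[Q']$ is within a factor $e^{1/6}<6/5$ of $P_0$ for every $Q'$. So the Hessian lies between $\frac45B^{\mathrm T}B$ and $\frac65B^{\mathrm T}B$.

At the start of the epoch, compute a fresh $C$ as in Lemma 13, with $\delta=1/(10S)$. Each row of $C$ is a known signed combination of the rows of $M$, and costs two queries. There are $O(\ln n/\epsilon)$ epochs and $k=O(\kappa^{-1/3}\ln n)$, so the total cost is within the claimed bound.

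*Reproducing a step.* Starting from $Q_0=Q$, let $Q_{s+1}$ be the distribution $Q'$ that minimizes

$$\nabla\phi(Q_s)\cdot Q'+\tfrac12\|C(Q'-Q_s)\|^2+\mathrm{RE}(Q'\|Q).$$

Each gradient costs two queries. Put $u=Q_s-Q^\circ$ and $u'=Q_{s+1}-Q^\circ$, and let $H$ be the average Hessian of $\phi$ on the segment from $Q^\circ$ to $Q_s$. Subtract the optimality conditions for $Q_{s+1}$ and $Q^\circ$, and take the inner product with $u'$. This gives

$$\|Cu'\|^2+\mathrm{RE}(Q_{s+1}\|Q^\circ)+\mathrm{RE}(Q^\circ\|Q_{s+1})=u^{\mathrm T}(C^{\mathrm T}C-H)u' .$$

If the conclusion of Lemma 13 holds, the left side is at least $\frac45\rho(Q_{s+1})^2$, and the right side is at most $\frac25\rho(Q_s)\rho(Q_{s+1})$. So $\rho$ is at least halved in each iteration.

Initially $\rho(Q_0)^2\le4\alpha\eta+\eta$. By Eq. (2), after $O(\ln n)$ iterations $MQ_s$ is within $\gamma/(20nS)$ of $MQ^\circ$ in every entry. The algorithm queries $MQ_s$ and rounds it in place of $MQ^\circ$. It then computes $P^+$, and obtains $Q^+$ with one more query. Over all steps this takes $O(S\ln n)$ queries, again within the claimed bound.

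*The probability of success.* The ideal run depends on the grid shifts but not on the Gaussian matrices. With probability at least $9/10$, the conclusion of Lemma 13 therefore holds at all $S$ of its steps. With probability at least $9/10$, no entry of any of its vectors $MQ^\circ$ lies within $\gamma/(20nS)$ of a grid point. When both events occur, induction on the steps shows that the algorithm follows the ideal run exactly. ■

## A Proof of Lemma 13

We use two published inequalities. The first is the weighted Pinsker inequality [2]. For every vector $f$ and every distribution $Q$,

$$|f\cdot(Q-Q^\circ)|\le\sqrt{2\left(1+\ln(Q^\circ\cdot e^{f^2})\right)\mathrm{RE}(Q\|Q^\circ)} . \tag{10}$$

The second is the matrix deviation inequality [12]. Let $Y\subset\mathbb R^n$ be bounded, and let $g$ be a standard Gaussian vector. There is an absolute constant $c_1$ such that, with probability at least $1-\delta$,

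$$\sup_{y\in Y}\left|\|\Gamma y\|-\sqrt k\,\|y\|\right|\le c_1\left(\mathrm E\sup_{y\in Y}|g\cdot y|+\sqrt{\ln(2/\delta)}\,\sup_{y\in Y}\|y\|\right). \tag{11}$$

We may assume $\beta>0$. Let

$$X=\{B(Q-Q^\circ)/\rho(Q):Q\ne Q^\circ\},$$

which lies in the unit ball. Put $f=B^{\mathrm T}g/(2\beta)$. Each $f(j)$ is a centered Gaussian with variance at most $1/4$, so $\mathrm E\,e^{f(j)^2}\le\sqrt2$. By Eq. (10) and Jensen's inequality,

$$\mathrm E\sup_{x\in X}|g\cdot x|\le2\beta\sqrt{2(1+\ln\sqrt2)}\le4\beta .$$

Apply Eq. (11) to $Y=\{x\pm x':x,x'\in X\}$. If $c_0$ is large enough, then with probability at least $1-\delta$ the numbers $\|\Gamma y\|/\sqrt k$ and $\|y\|$ differ by at most $1/11$ for all $y\in Y$. Since $\|y\|\le2$, their squares differ by at most $2/5$.

The identity $4\,x\cdot x'=\|x+x'\|^2-\|x-x'\|^2$ now shows that

$$\left|\tfrac1k\,\Gamma x\cdot\Gamma x'-x\cdot x'\right|\le\tfrac15\qquad\text{for all }x,x'\in X .$$

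Multiplying by $\rho(Q_1)\rho(Q_2)$ proves the lemma. ■
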